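# Anderson Acceleration Based on the Discrete $\mathcal H^{-s}$ Sobolev Norm Can Diverge for Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Townsend and Appelö proposed solving the least-squares problem of Anderson acceleration (AA) in a discrete $\mathcal H^{-s}$ norm, and bounded its error when the weight commutes with the iteration matrix. We show that the method can diverge on their own model problem, the weighted Jacobi method for the 1D Poisson equation on $n$ grid points. With memory one, AA diverges exponentially from a suitable initial guess for every integer $s\ge1$ and every $n\ge7$. For $s\ge2$ and large $n$, so does the scheme that alternates $k$ Picard steps with one AA step of memory $m$, for any fixed $k\ge m$. For any fixed $m$ and large $n$, so does AA itself after an $O(1/n)$ change to the diagonal of the matrix. If $m$ is odd and $s\ge2$, no change is needed when $m+1$ copies of the equation are solved together. In every example, Picard iteration and AA in the $\ell^2$ norm converge from all initial guesses.

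## 1. Introduction

Anderson acceleration (AA) [1] replaces the Picard iteration $x_{k+1}=G(x_k)$ by an affine combination of the latest $m+1$ values of $G$. The coefficients minimize a norm of the corresponding combination of residuals, and the user is free to choose this norm.

Yang, Townsend and Appelö [2] recommend the $\mathcal H^{-2}$ norm for second-order elliptic problems. Their error bound for a weighted AA step assumes that the weight and the iteration matrix have the same eigenvectors [2, Thm. 3.2]. They point out that this fails in their first experiment, where the operator has Dirichlet boundary conditions and the weight has Neumann boundary conditions. Since they still observe fast convergence, one may ask whether the theory can be extended to that experiment.

The existing convergence theory does not decide this. Toth and Kelley [3] prove convergence for affine maps that contract in the norm of the least-squares problem. Under the same hypothesis, Garner, Lerman and Zhang [4] and Lerman and Zhang [5] improve the rate, and [5] shows that AA can be slower than Picard iteration. Hawkins and Rebholz [6] estimate the effect of a mismatched norm for the Navier–Stokes equations. The cycling and divergent contractions in [7, 8] are nonlinear. For GMRES, weights can slow the restarted method [9], and suitably constructed weights and matrices produce prescribed convergence curves [10].

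We show that no theorem can guarantee convergence from every initial guess for the experiment in [2]. With its matrix and norm unchanged, AA with $m=1$ has a divergent run for every integer $s\ge1$ on every grid with at least seven points (see Theorem 3.1). For $s\ge2$ and fine grids, the one-step scheme analyzed in [2] can multiply the error by an arbitrarily large factor in every cycle, for any fixed memory (see Theorem 3.2). Its simplest version then diverges on an open subset of the initial errors that are symmetric about the midpoint (see Theorem 3.3).

For AA with any fixed memory on fine grids, we obtain divergence after a diagonal perturbation of size $O(1/n)$, even if the weight is given Dirichlet boundary conditions (see Theorem 4.1). For odd $m$ and $s\ge2$, we also obtain it for $m+1$ unperturbed copies of the equation (see Theorem 4.2). We know of no earlier example in which AA in a Sobolev norm diverges for a linear contraction. All statements concern exact arithmetic.

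Several of our tools have precedents. Restarted AA is studied on the span of a few orthogonal eigenvectors in [11, 12], whereas our eigenvectors are far from orthogonal. Building a matrix around prescribed residuals goes back to [13], and [5] prescribes inner products to make AA reproduce Picard iteration. Finding an orbit as a fixed point in a sequence space is familiar from twist maps [14]. Moving an eigenvalue with a resonant cosine potential is standard in inverse spectral theory [15].

Section 2 describes the method and the geometry of the model problem. Section 3 treats memory one and the alternating scheme, and Section 4 treats AA with arbitrary memory. Section 5 concludes.

## 2. Anderson acceleration in a weighted norm

### 2.1. The residual iteration

Let $G(x)=Ax+b$ with $I-A$ invertible, and let $x^*$ be the fixed point. The errors $e_k=x_k-x^*$ and residuals $f_k=G(x_k)-x_k$ satisfy $f_k=(A-I)e_k$. For a positive definite weight $P$, write
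$$\langle x,y\rangle=x^TP^2y,\qquad \|x\|=\|Px\|_2 .$$
Angles between lines and Gram matrices refer to this inner product.

As in [4, Sec. 3.2], AA with memory $m$, denoted AA($m$), can be written as
$$y_k=\text{the point of least norm in }\operatorname{aff}(f_{\max(0,k-m)},\dots,f_k),\qquad f_{k+1}=Ay_k .$$
In particular $y_0=f_0$, which is the usual start $x_1=G(x_0)$. A point $y$ of this affine hull has least norm if and only if
$$\langle y,f_i\rangle=\|y\|^2\quad\text{for every } f_i \text{ in the window.}\tag{2.1}$$
In all our examples the residuals in each window are affinely independent, so every least-squares problem has full rank.

If $A$ is symmetric and commutes with $P$, then every Picard or AA step satisfies $\|f_{k+1}\|\le\|A\|_2\|f_k\|$, as in [3]. All our iteration matrices are symmetric with $\|A\|_2<1$, so each method below converges when $P=I$.

A run that starts in the span of some eigenvectors of $A$ stays there. Its behavior depends only on the initial coordinates, the eigenvalues, and the Gram matrix of those eigenvectors.

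### 2.2. The model problem

Let $h=1/(n+1)$ and $T=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. The weighted Jacobi method of [2, Sec. 4.1] for the 1D Poisson equation has iteration matrix
$$A=I-\tfrac13T .\tag{2.2}$$
For every integer $j$, the vector $v_j=(\sin ij\pi h)_{i=1}^n$ satisfies
$$Tv_j=\xi_jv_j,\qquad Av_j=\lambda_jv_j,\qquad \xi_j=2-2\cos j\pi h,\qquad \lambda_j=1-\xi_j/3 .$$
The eigenvalues $\lambda_1,\dots,\lambda_n$ lie in $(-1/3,1)$. The $v_j$ with odd $j$ span the *symmetric* vectors, meaning those with $x_i=x_{n+1-i}$.

Let $\delta_1,\delta_n$ be the first and last coordinate vectors, and put $T_N=T-\delta_1\delta_1^T-\delta_n\delta_n^T$. Up to a scalar factor, the discrete $\mathcal H^{-s}$ norm of [2], for an integer $s\ge1$, has weight
$$P=\Big(\sum_{r=0}^s(\tilde h^{-2}T_N)^r\Big)^{-1/2}.\tag{2.3}$$
Both $1/(n-1)$ and $1/(n+1)$ appear as mesh widths in [2], and we allow $\tilde h$ to be either. The matrix $T_N$ has eigenvalues $4\sin^2(l\pi/2n)$ and eigenvectors $(\cos((i-\frac12)l\pi/n))_{i=1}^n$ for $0\le l<n$.

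### 2.3. The angles between sine modes

The sine modes are orthogonal in $\ell^2$. In the norm (2.3) they can be nearly parallel.

**Lemma 2.1.** *Let $n\ge7$ and $s\ge1$.*

*(a) The angle between $v_1$ and $v_3$ is less than $\pi/4$.*

*(b) If $s\ge2$ and $1\le j\le n$ is odd, then $\sin\angle(v_j,\delta_1+\delta_n)\le h/\sin(j\pi h)$.*

*(c) There is an absolute constant $C_0$ such that $\|Tx\|\le C_0h^{1/2}\|x\|_\infty$ for all $x$. This remains true if $T$ replaces $T_N$ in (2.3).*

*Proof.* (a) We have $P\mathbf 1=\mathbf 1$. On symmetric vectors $z$ with $\mathbf 1^Tz=0$, the eigenvalues of $\tilde h^{-2}T_N$ are at least
$$4(n-1)^2\sin^2(\pi/n)\ge144\sin^2(\pi/7)>27 ,$$
so $\|z\|^2\le\|z\|_2^2/28$. For $j=1,3$ we have $\mathbf 1^Tv_j=\cot(j\pi h/2)$ and $\|v_j\|_2^2=(n+1)/2$. Since $\tan(x)/x$ is increasing,
$$\tan^2\angle(v_j,\mathbf 1)\le\frac{\frac12n(n+1)\tan^2(j\pi h/2)-1}{28}\le\frac{32\tan^2(j\pi/16)-1}{28}.$$
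The right side is below $0.01$ for $j=1$ and below $0.49$ for $j=3$. Finally, $\arctan0.1+\arctan0.7<\pi/4$.

(b) For odd $j$,
$$\xi_jv_j=\sin(j\pi h)(\delta_1+\delta_n)+T_Nv_j .$$
Projection onto $\mathbf 1$ gives $\|\delta_1+\delta_n\|\ge2/\sqrt n$. Since $s\ge2$, we also have $\|T_Nv_j\|\le\tilde h^2\|v_j\|_2$. The sine of the angle is therefore at most $\tilde h^2\sqrt{n(n+1)/8}\,/\sin(j\pi h)$, and the numerator is at most $h$.

(c) Write $Tx=T_Nx+x_1\delta_1+x_n\delta_n$. Expanding in the eigenvectors of $T_N$ gives
$$\|T_Nx\|\le2\tilde h\|x\|_2,\qquad \|\delta_1\|^2=\|\delta_n\|^2\le\frac2n\sum_{l\ge0}\frac1{1+l^2}.$$
If the weight is built from $T$, then $\|Tx\|\le2\tilde h\|x\|_2$ directly. ∎

## 3. Divergence for the weighted Jacobi method

### 3.1. Anderson acceleration with memory one

We first give a criterion in two dimensions. The main task is to reach a growing orbit from the usual start.

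**Lemma 3.1.** *Let $A$ act on a Euclidean plane with distinct eigenvalues $\lambda=1-\mu$ and $\lambda'=1-\mu'$, where $\mu,\mu'>0$ and $\mu+\mu'\le1/2$. Let $\vartheta$ be the angle between its eigenlines, and set*
$$t=|\mu-\mu'|\cot\vartheta,\qquad R=|\mu-\mu'|/\sin\vartheta .$$
*If $t^2\ge6\mu\mu'$, then there is an $f_0$ for which AA(1) satisfies $\|f_k\|^{1/k}\to\sqrt\sigma$, where $\sigma>1$ and*
$$\sigma(\sigma-1)=\lambda\lambda'\Big(1-\frac{(2\sigma-\lambda-\lambda')^2}{R^2}\Big).\tag{3.1}$$

*Proof. Step 1: coordinates.* Put $\nu=\mu+\mu'$, $\varepsilon=\mu\mu'$, $D=\lambda\lambda'$ and $u=\sqrt{t^2-4\varepsilon}$, so that $R^2=u^2+\nu^2$. The Schur form of $A$ has off-diagonal entry $\pm t$. Hence, in a suitably oriented orthonormal eigenbasis of the symmetric part of $A$,
$$A-I=\frac12\begin{bmatrix}R-\nu&t\\-t&-R-\nu\end{bmatrix}.$$
Define $\phi\in(0,\pi/4)$ by $\cos2\phi=\nu/R$, and let
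$$p(z)=(\cos\phi,\sin\phi)^T+z(\cos\phi,-\sin\phi)^T,\qquad B(z,z')=\langle p(z),Ap(z')\rangle .$$
Multiplying out gives
$$B(z,z')=\langle p(z),p(z')\rangle+\frac u{2R}\big((t+u)z-(t-u)z'\big)=1+\alpha z+\beta z'+zz',\tag{3.2}$$
where
$$\alpha=\frac{2\nu+u(t+u)}{2R},\qquad\beta=\frac{2\nu-u(t-u)}{2R}.$$
Both numbers are positive, since $u(t-u)=4\varepsilon u/(t+u)<2\nu$.

Taking $2\times2$ determinants gives $1-\alpha\beta=Du^2/R^2$ and
$$B(b,z)B(z,a)-B(b,a)B(z,z)=-(1-\alpha\beta)(z-a)(z-b).$$
By (3.2), $B(z,z)=\|p(z)\|^2+u^2z/R$. With $\Gamma=R/D$, we obtain
$$B(b,z)B(z,a)-B(b,a)\|p(z)\|^2=\frac{Du^2}{R^2}\big[\Gamma zB(b,a)-(z-a)(z-b)\big].\tag{3.3}$$

*Step 2: a scalar recurrence.* Let $K=(t+u)/(t-u)$. Suppose that positive numbers $z_0,z_1,\dots$ satisfy
$$z_0=Kz_1,\qquad (z_k-z_{k-1})(z_k-z_{k+1})=\Gamma z_kB(z_{k+1},z_{k-1})\quad(k\ge1).\tag{3.4}$$
Set $y_k=c_kp(z_k)$, where $c_0=1$ and $c_{k+1}=c_kB(z_{k+1},z_k)/\|p(z_{k+1})\|^2>0$. By (3.3), for $k\ge1$ we also have
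$$c_{k+1}=c_{k-1}B(z_{k+1},z_{k-1})/\|p(z_{k+1})\|^2.\tag{3.5}$$
Put $f_0=y_0$ and $f_{k+1}=Ay_k$. The two formulas for $c_{k+1}$ give
$$\langle y_k,f_k\rangle=\langle y_k,f_{k-1}\rangle=\|y_k\|^2$$
for $k\ge2$. The same holds for $k=1$ by (3.2) and $z_0=Kz_1$.

Consecutive $z_k$ are distinct by (3.4), and $A$ and $I-A$ are invertible, so $f_{k-1}\ne f_k$. Thus $\operatorname{aff}(f_{k-1},f_k)$ is the line through $y_k$ perpendicular to $y_k$. It follows that $(f_k)$ is a run of AA(1).

*Step 3: solving the recurrence.* For $a,b\ge0$, let $\Phi(a,b)$ be the larger root $z$ of $(z-a)(z-b)=\Gamma zB(b,a)$. This root is continuous, exceeds $\max(a,b)$, and is at least $\Gamma$. It is increasing in $a$ and $b$. Indeed, for $z>\max(a,b)$, the function $(z-a)(z-b)/z-\Gamma B(b,a)$ increases in $z$ and decreases in $a$ and $b$.

Consider the system
$$w_1=\frac{K-1-\Gamma\alpha-\Gamma w_2}{\Gamma K+(K-1+\Gamma K\beta)w_2},\qquad
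w_k=\begin{cases}1/\Phi(w_{k-1},w_{k+1}),&k\ge2\text{ even},\\ 1/\Phi(w_{k+1},w_{k-1}),&k\ge3\text{ odd}.\end{cases}\tag{3.6}$$
Let $X=u(t+u)/2$. The hypotheses give $X\ge\frac52\varepsilon$, $\varepsilon\le\frac1{16}$ and $D\ge\frac12\ge\nu$. Therefore
$$K-1-\Gamma\alpha=\frac X\varepsilon-\frac{\nu+X}D\ge\frac52\cdot\frac78-1>1 .$$
The right sides of (3.6) thus map $[0,1/\Gamma]^{\mathbb N}$ into $(0,1/\Gamma]^{\mathbb N}$, continuously in the product topology. The Schauder–Tychonoff theorem gives a positive solution.

Set $z_k=w_k$ for odd $k$, $z_k=1/w_k$ for even $k\ge2$, and $z_0=Kz_1$. Then (3.4) holds for even $k$ by definition. It holds for odd $k\ge3$ because $B(1/a,1/b)=B(b,a)/(ab)$. For $k=1$, cancelling $z_1$ turns it into the first equation of (3.6).

*Step 4: the growth rate.* Let $a=\liminf w_k$ and $b=\limsup w_k$. By (3.6) and monotonicity,
$$a>0,\qquad 1/b\ge\Phi(a,a)>a,\qquad 1/a\le\Phi(b,b).$$
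Hence $ab<1$ and $\Phi(a,a)/a\le\Phi(b,b)/b$. For any $w>0$, the ratio $x=\Phi(w,w)/w>1$ satisfies
$$x+1/x-2=\Gamma(w+1/w+\alpha+\beta).$$
It follows that $a+1/a\le b+1/b$. Since $a\le b$ and $ab<1$, this forces $a=b$.

The odd and even $z_k$ therefore converge to $a$ and $1/a$. The corresponding unit vectors have the form $q_\pm=(\cos\chi,\pm\sin\chi)^T$. By (3.5), $\|y_{k+2}\|/\|y_k\|$ converges to
$$\sigma=\langle q_\pm,Aq_\pm\rangle=1+\tfrac12(R\cos2\chi-\nu),$$
and $\sigma>1$ because $B(a,a)>\|p(a)\|^2$. In the limit, (3.3) and (3.4) give $\langle q_+,Aq_-\rangle\langle q_-,Aq_+\rangle=\sigma$. The determinant of the form $\langle\cdot,A\,\cdot\rangle$ in the basis $q_\pm$ is thus $\sigma^2-\sigma=D\sin^22\chi$, which is (3.1). ∎

**Theorem 3.1.** *Let $A$ and $P$ be given by (2.2) and (2.3). For every integer $s\ge1$ and every $n\ge7$, there is an initial guess for which AA(1) satisfies*
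$$\lim_{k\to\infty}\|e_k\|_2^{1/k}>1 .$$
*If $s\ge2$ and $\rho<\big((1+\sqrt5)/2\big)^{1/2}\approx1.272$, then for all sufficiently large $n$ the initial guess can be chosen so that the limit exceeds $\rho$.*

*Proof.* Apply Lemma 3.1 to $\operatorname{span}(v_1,v_3)$, with $\mu=\xi_1/3$ and $\mu'=\xi_3/3$. For $n\ge7$,
$$\mu+\mu'\le\tfrac43\big(\sin^2\tfrac\pi{16}+\sin^2\tfrac{3\pi}{16}\big)<\tfrac12,\qquad\sqrt{\mu'/\mu}=1+2\cos\pi h>2.84 .$$
By Lemma 2.1(a), $t/\sqrt{\mu\mu'}>2.84-1/2.84>\sqrt6$. This proves the first claim.

For the second, fix a small $\theta>0$ and choose odd $j,j'$ with $j\pi h\to\theta$ and $j'\pi h\to2\theta$. On $\operatorname{span}(v_j,v_{j'})$, Lemma 2.1(b) gives $t,R\to\infty$. Equation (3.1) keeps $\sigma$ bounded, so it gives $\sigma(\sigma-1)-\lambda_j\lambda_{j'}\to0$. The limit of $\lambda_j\lambda_{j'}$ is arbitrarily close to one for small $\theta$. ∎

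The theorem includes the grid $n=63$ and the $\mathcal H^{-2}$ norm used in [2], although that experiment has $m=10$. No rough data are needed for the first claim, where the initial error is a combination of $\sin\pi x$ and $\sin3\pi x$.

### 3.2. Alternating Picard and Anderson steps

The one-step analysis in [2] concerns $k\ge m$ Picard steps followed by one AA step with memory $m$. We call this a *cycle*. Repeating it gives the alternating Anderson–Jacobi method [16].

**Theorem 3.2.** *Let $A$ and $P$ be given by (2.2) and (2.3). Fix $s\ge2$, $k\ge m\ge1$ and $\rho_0>1$. For all sufficiently large $n$, there are $e_0\ne0$ and $\rho>\rho_0$ such that one cycle gives $e_{k+1}=\rho e_0$. Every later cycle also multiplies the error by $\rho$.*

*Proof.* Put $d=k-m+1$. For distinct nonzero nodes $\ell_0,\dots,\ell_m\in(-1/3,1)$, let $J$ be the polynomial of degree at most $m$ that interpolates $x^{-d}$. The divided-difference formula for the interpolation error gives
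$$1-J(1)=\mathsf h_{d-1}(1,1/\ell_0,\dots,1/\ell_m)\prod_{i=0}^m(1-1/\ell_i),$$
where $\mathsf h_{d-1}$ is the complete homogeneous symmetric polynomial.

Choose $\ell_1,\dots,\ell_m$ all positive if $m$ is odd, and with exactly one negative if $m$ is even. Then $\prod_{i\ge1}(1-1/\ell_i)<0$. The right side above tends to $0$ as $\ell_0\to1$ and to $+\infty$ as $\ell_0\to0^+$. We can therefore choose $\ell_0\in(0,1)$, distinct from the other nodes, with $0<J(1)<1/\rho_0$.

Now replace the nodes by eigenvalues of odd index that converge to them as $n\to\infty$, keeping the names $\ell_i$ and $J$. By Lemma 2.1(b), suitably signed unit eigenvectors $u_0,\dots,u_m$ have Gram matrix $H\to\mathbf 1\mathbf 1^T$. Let $L_i$ be the Lagrange basis polynomials, and set
$$\rho=1/J(1),\qquad w_i=\rho L_i(1)\ell_i^{-d}.$$
The $w_i$ are nonzero, sum to one, and converge as $n\to\infty$.

Consider the equations $c_i(Hc)_i=w_i$. At $H=\mathbf 1\mathbf 1^T$ they have the solution $c=w$, where the Jacobian $I+w\mathbf 1^T$ has determinant $2$. By the implicit function theorem they have a solution for all large $n$. The vector $y=\sum c_iu_i$ then satisfies
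$$\langle y,A^ry\rangle=\sum_iw_i\ell_i^r\qquad(r\ge0).$$

Take $f_0=\rho^{-1}Ay$. After $k$ Picard steps the window consists of $A^rx$ for $0\le r\le m$, where $x=\rho^{-1}A^dy$. These vectors are linearly independent because every $c_i$ is nonzero. Since $y=\rho J(A)x$ and $\rho J(1)=1$, the vector $y$ lies in their affine hull. Moreover,
$$\langle y,A^rx\rangle=\sum_iL_i(1)\ell_i^r=1=\|y\|^2\qquad(0\le r\le m).$$
By (2.1), the AA step returns $f_{k+1}=Ay=\rho f_0$. The last claim follows by homogeneity. ∎

After [2, Lem. 3.2] it is stated that $\|e_{k+1}\|_2\le\|Ae_k\|_2$ for every weight, on the grounds that the step is a projection. That projection is oblique, and Theorem 3.2 shows that the inequality fails by an unbounded factor. Theorems 3.1 and 3.2 of [2] are not affected.

The initial guesses found so far are special. For the shortest cycle, divergence can also be stable within the symmetric vectors.

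**Theorem 3.3.** *Let $A$ and $P$ be given by (2.2) and (2.3), with $s\ge2$ and $k=m=1$. For all sufficiently large $n$, there is a nonempty open subset of the symmetric initial errors on which the growth factor of the error per cycle converges to a number $\rho_n$. Moreover, $\rho_n\to25/24$.*

*Proof.* With $L=I-A$, a cycle maps the residual $f\ne0$ to
$$\Psi(f)=A\big(f-\gamma(f)Lf\big),\qquad\gamma(f)=\langle f,Lf\rangle/\|Lf\|^2 .$$
Choose odd $j$ with $\cos j\pi h\to3/4$. Put $W=\operatorname{span}(v_j,v_{j+2})$, $\lambda=\lambda_j$ and $\lambda'=\lambda_{j+2}$. Then $\lambda,\lambda'\to5/6$ and $\lambda-\lambda'\sim\frac{4\pi}3h\sin j\pi h$. With $t$ as in Lemma 3.1, Lemma 2.1(b) gives
$$\liminf t\ge\frac{2\pi}3\cdot\frac7{16}>0.9 .$$

Let $Q$ be a rotation of $W$ by a right angle. For $f\in W$, the vector $f-\gamma(f)Lf$ is orthogonal to $Lf$, so $\Psi(f)$ is a multiple of $AQLf$. The Schur form of $A|_W$ gives
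$$|\operatorname{tr}AQL|=t(\lambda+\lambda'-1),\qquad\det AQL=\lambda\lambda'(1-\lambda)(1-\lambda')\to(5/36)^2 .$$
For large $n$, therefore, $AQL$ has real eigenvalues of different moduli. Let $f_*$ be a dominant eigenvector. It is not an eigenvector of $A$, since otherwise $Qf_*$ would be parallel to $f_*$. Hence $\Psi(f_*)=\rho_nf_*$ with $\rho_n\ne0$.

The quadratic $F(x)=x\big(1-\gamma(f_*)(1-x)\big)$ must then equal $\rho_n$ at both $\lambda$ and $\lambda'$. Thus
$$F(x)=\frac{x(\lambda+\lambda'-x)}{\lambda+\lambda'-1},\qquad\rho_n=\frac{\lambda\lambda'}{\lambda+\lambda'-1}\to\frac{25}{24}.$$
Every other eigenvalue $\lambda_i$ of odd index lies outside $[\lambda',\lambda]$. Since $F$ is strictly concave, $F(1)=1$ and $F(-1/3)\to-1$, we have $|F(\lambda_i)|<\rho_n$ for large $n$.

The derivative of $\Psi$ at $f_*$ is $F(A)$ plus a map with range in $W$. Consider the map induced by $\Psi$ on lines of symmetric vectors. At the line through $f_*$, the eigenvalues of its Jacobian are the numbers $F(\lambda_i)/\rho_n$ and the ratio of the smaller to the larger eigenvalue of $AQL$. All have modulus below one, so this line attracts a neighborhood. ∎

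## 4. Divergence for arbitrary memory

We return to AA applied at every iteration. We first construct divergent runs in small Euclidean spaces, and then realize their eigenvalues and Gram matrices in an elliptic problem.

### 4.1. Residuals that repeat up to a growing factor

**Lemma 4.1.** *Let $p\in\{m+1,m+2\}$ and $\sigma>1$. Let $S$ be a linear map on a Euclidean space containing $y_0,\dots,y_{p-1}$, and put $r_0=y_0$ and $r_{i+1}=Sy_i$. Assume the following.*

1. *The vectors $r_0,\dots,r_{p-1}$ are linearly independent, and $r_p=\sigma r_0$.*
2. *For $0\le j\le m$, we have $y_j\in\operatorname{aff}(r_0,\dots,r_j)$ and*
$$\langle y_j,r_i\rangle=\begin{cases}\|y_j\|^2,&0\le i\le j,\\ \sigma\|y_j\|^2,&j+p-m\le i<p.\end{cases}$$
3. *If $p=m+2$, then $y_{m+1}$ is the point of least norm in $\operatorname{aff}(r_1,\dots,r_{m+1})$.*

*Then AA($m$) for $S$, started from $f_0=r_0$, satisfies $f_{k+p}=\sigma f_k$ for all $k\ge0$.*

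*Proof.* Extend the sequences by $r_{k+p}=\sigma r_k$ and $y_{k+p}=\sigma y_k$. By (2.1), they agree with AA at steps $0,\dots,p-1$. At step $p+j$ with $0\le j\le m$, the window consists of the $r_i$ with $j+p-m\le i<p$, together with $\sigma r_0,\dots,\sigma r_j$. Its affine hull contains $\sigma y_j$, and each of its members has inner product $\sigma^2\|y_j\|^2$ with $\sigma y_j$. Hence (2.1) applies again. Every remaining window is a multiple of one already treated. ∎

For $d_0>\dots>d_m>0$, the matrix $(d_{\max(i,j)})$ is positive definite, with determinant $d_m\prod_{i=1}^m(d_{i-1}-d_i)$. In both constructions below, $y_0,\dots,y_m$ have such a Gram matrix.

Write distinct numbers $\ell_a\in(-1/3,1)$ as $\ell_a=(1+2\cos\theta_a)/3$ with $\theta_a\in(0,\pi)$. We call them *nonresonant* if
$$\theta_a+\theta_b\ne\pi,\qquad2\theta_a\ne\theta_b,\qquad2\theta_a+\theta_b\ne2\pi\qquad\text{for all }a,b.\tag{4.1}$$

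**Lemma 4.2.** *For every $m\ge1$, the hypotheses of Lemma 4.1 hold with $p=m+2$ and $\sigma=1+1/(4m)$ for a map $S$ on $\mathbb R^{m+2}$ whose eigenvalues are simple, lie in $(-1/3,1)$, and are nonresonant.*

*Proof.* Put $\tau=1/(4m)$ and $d_j=1/(j+1)$. Let $w$ be a unit vector orthogonal to $y_0,\dots,y_m$. For small parameters $\epsilon=(\epsilon_0,\dots,\epsilon_{m-1})$, define $r_0=y_0$, $r_{m+1}=\sigma y_0+w$, $r_{m+2}=\sigma y_0$, and
$$r_{i+1}=\sigma y_0-\tau y_i+i(\tau+\epsilon_i)(y_{i-1}-y_i)+(i+2)\epsilon_i(y_{i+1}-y_i)\qquad(0\le i<m).$$
The third term is absent when $i=0$. Let $y_{m+1}$ be the point of least norm in $\operatorname{aff}(r_1,\dots,r_{m+1})$.

For $0\le i,j\le m$, direct calculation gives $\langle y_j,r_{i+1}\rangle=d_j$ if $j>i$, and $\langle y_j,r_{i+1}\rangle=\sigma d_j$ if $j<i$. If all $\epsilon_i\ne0$, then $\operatorname{aff}(r_0,\dots,r_j)=\operatorname{aff}(y_0,\dots,y_j)$ for $j\le m$. Conditions 1–3 therefore hold. It remains to define $S$ and locate its eigenvalues.

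At $\epsilon=0$ we have $r_1=y_0$. For $1\le i<m$, the vector $r_{i+1}$ is then an affine combination of $y_0,\dots,y_i$ with last coefficient $-(i+1)\tau$. Thus $r_1,\dots,r_{m+1}$ are linearly independent, and $y_{m+1}$ depends continuously on $\epsilon$ near $0$. Also, the point of least norm in $\operatorname{aff}(r_1,\dots,r_m)$ is $y_{m-1}$, and $\langle y_{m-1},r_{m+1}\rangle=\sigma d_{m-1}\ne d_{m-1}$. By (2.1), the coefficient $c$ of $r_{m+1}$ in $y_{m+1}$ is nonzero.

For all small $\epsilon$, the vectors $y_0,\dots,y_{m+1}$ therefore form a basis, and $Sy_i=r_{i+1}$ defines a map that is continuous in $\epsilon$. At $\epsilon=0$, this map is triangular on $\operatorname{span}(y_0,\dots,y_{m-1})$. On the quotient by that subspace it sends $y_m\mapsto y_{m+1}/c$ and $y_{m+1}\mapsto0$. Its characteristic polynomial is thus
$$\chi_0(x)=x^2(x-1)\prod_{l=2}^m(x+l\tau).$$

Now let all $\epsilon_i$ be nonzero. Then $r_0$ is a cyclic vector, and $y_{m+1}=Sq(S)r_0$ for a polynomial $q$ of degree $m$ with $q(1)=1$. The leading coefficient of $q$ is $a=c/\prod_{i<m}\big((i+2)\epsilon_i\big)$. Since $Sy_{m+1}=\sigma r_0$, the characteristic polynomial is
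$$\chi(x)=\big(x^2q(x)-\sigma\big)/a .$$
Choose the signs of the $\epsilon_i$ so that $a<0$. Then $\chi(0)>0$ and $\chi(1)>0$, while $\chi_0<0$ on $(-2\tau,1)\setminus\{0\}$. For small $\epsilon$, it follows that $\chi$ has a root just below $1$, roots $\ell_-<0<\ell_+$ near $0$, and a root near each of $-2\tau,\dots,-m\tau$. These are all $m+2$ roots, and they lie in $(-1/3,1)$.

Since $\chi'(0)=0$, the reciprocals of the roots sum to zero, so $\ell_+/\ell_-\to-1$ as $\epsilon\to0$. One of the angles tends to $0$, two tend to $2\pi/3$, and the others have limits in $(2\pi/3,\pi)$. For small $\epsilon$, condition (4.1) could therefore fail only through $2\theta_a+\theta_b=2\pi$ with both angles near $2\pi/3$. That would require their deviations from $2\pi/3$ to have ratio $-2$. These deviations are nonzero and their ratio tends to $\pm1$, so (4.1) holds. ∎

For odd $m$, a shorter period allows an open set of spectra.

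**Lemma 4.3.** *Let $m$ be odd. There is a nonempty open set $U\subset(0,1)^{m+1}$ of tuples with distinct entries such that each $\ell\in U$ is the spectrum of a map $S$ on $\mathbb R^{m+1}$ satisfying the hypotheses of Lemma 4.1 with $p=m+1$. Both $S$ and $\sigma$ depend continuously on $\ell$.*

*Proof.* Take distinct $x_1,\dots,x_m\in(0,1)$ and $\tau>0$. Put $\sigma=1+\tau$, $d_0=1$ and $d_i=d_{i-1}x_i/(x_i+\tau)$. Define
$$Sy_{i-1}=r_i=\sigma y_0-\tau y_i+x_i(y_{i-1}-y_i)\quad(1\le i\le m),\qquad Sy_m=\sigma y_0 .$$
Since $x_i(d_{i-1}-d_i)=\tau d_i$, we have $\langle y_j,r_i\rangle=\sigma d_j$ for $j<i$ and $\langle y_j,r_i\rangle=d_j$ for $j\ge i$. For $i\le m$, the vector $r_i$ is an affine combination of $y_0,\dots,y_i$ with nonzero last coefficient. The hypotheses of Lemma 4.1 follow.

The matrix $(\langle y_j,(I-S)y_i\rangle)$ is triangular with diagonal entries $-\tau d_j$. Dividing its determinant by the Gram determinant, and using that $m$ is odd, gives
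$$\det(I-S)=\tau\prod_{i=1}^m(x_i+\tau).$$
The matrix of $S$ in the basis $(y_i)$ is polynomial in $(x,\tau)$. At $\tau=0$ it is triangular on the differences of consecutive basis vectors, and its eigenvalues are $x_1,\dots,x_m,1$. By the determinant formula, the last eigenvalue has $\tau$-derivative $-\prod x_i/(1-x_i)<0$ there.

The map from $(x,\tau)$ to the eigenvalues is therefore a local diffeomorphism at $\tau=0$. Let $U$ be the image of the part of a small neighborhood where $\tau>0$. ∎

### 4.2. Realizing the examples in an elliptic problem

A rapidly oscillating mode has a small $\mathcal H^{-s}$ norm. A small perturbation can therefore give it a low-frequency component that dominates its norm, and we can prescribe this component.

**Lemma 4.4.** *Fix $s\ge1$, nonresonant $\ell_1,\dots,\ell_N\in(-1/3,1)$, and a positive definite matrix $Z_0\in\mathbb R^{N\times N}$. There is a constant $C$ such that, for all sufficiently large $n$, some diagonal $V$ with $0\le V_{ii}\le Ch$ has the following property. The matrix $I-\frac13(T+V)$ has eigenvectors with eigenvalues $\ell_1,\dots,\ell_N$ and Gram matrix $Z_0$. This also holds if $T$ replaces $T_N$ in (2.3).*

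*Proof. Step 1: the perturbation.* Put $\zeta_a=3(1-\ell_a)=2-2\cos\theta_a$. Let $H$ be the Gram matrix of $h^{1/2}v_1,\dots,h^{1/2}v_N$. For $x$ in their span,
$$\tilde h^{-2}x^TT_Nx\le\tilde h^{-2}x^TTx\le\pi^2N^2\|x\|_2^2 .$$
At least half of $\|x\|_2^2$ is therefore carried by eigenvalues of $\tilde h^{-2}T_N$ that are at most $2\pi^2N^2$, and likewise for $\tilde h^{-2}T$. Hence $H^{-1}$ is bounded uniformly in $n$.

Fix a closed Frobenius ball $\mathcal B$ of symmetric positive definite matrices centered at $Z_0$. For $Z\in\mathcal B$, put $X=H^{-1/2}Z^{1/2}$. Then $X$ is bounded and $X^THX=Z$. With $C_k=\operatorname{diag}(\cos ik\pi h)_{i=1}^n$ and $t\in[-8,8]^N$, set
$$V=h\Big[\kappa I+2\sum_{b=1}^Nt_bC_{2j_b}+2M\sum_{b,l=1}^NX_{lb}C_{j_b-l}\Big].$$
Here $M$ is a constant to be chosen, and $\kappa=\kappa(M)$ is large enough that $V\ge0$ for all $(t,Z)$. The indices $j_a$ are chosen so that
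$$|\xi_{j_a}+\kappa h-\zeta_a|\le2\pi h .$$
Below, $O(\cdot)$ is uniform in $(t,Z)$ but may depend on $M$.

*Step 2: eigenvalue spacing.* We claim that the eigenvalues of $T+V$ in a compact subinterval of $(0,4)$ are simple and at least $ch$ apart, for some $c=c(M)>0$. An eigenvector for $\zeta$ is a multiple of the solution $u(\zeta)$ of
$$u_{i+1}=(2-\zeta+V_{ii})u_i-u_{i-1},\qquad u_0=0,\quad u_1=1 .$$
After a uniformly well-conditioned change of basis depending only on $\zeta$, each transfer matrix is a rotation plus $O(h)$. Products of at most $n$ transfer matrices, and their inverses, are therefore bounded.

It follows that $u_i^2+u_{i+1}^2$ is bounded above and away from zero. Variation of constants gives $|u_i(\zeta)-u_i(\zeta')|=O(n|\zeta-\zeta'|)$. For distinct eigenvalues the two solutions are orthogonal in $\ell^2$. Hence $n=O(n^3|\zeta-\zeta'|^2)$, which proves the claim.

*Step 3: the perturbed eigenpairs.* The identity $2C_kv_j=v_{j+k}+v_{j-k}$ gives
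$$Vv_{j_a}=h\Big[(\kappa-t_a)v_{j_a}+M\sum_lX_{la}v_l+g_a\Big].\tag{4.2}$$
Here $g_a$ is a combination of boundedly many $v_k$ with bounded coefficients. Their frequencies $k\pi h$ tend to $\theta_a+\theta_b$ or $\theta_a+2\theta_b$, or, for $b\ne a$, to $\theta_a-\theta_b$ or $\theta_a-2\theta_b$. By (4.1), none of these limits is $0$ or $\pm\theta_a$ modulo $2\pi$. The corresponding $\xi_k$ thus stay away from both $0$ and $\xi_{j_a}$.

We can therefore solve $(T-\xi_{j_a})z_a=-M\sum_lX_{la}v_l-g_a$ with $\|z_a\|_2=O(h^{-1/2})$. Then
$$\big\|\big(T+V-\xi_{j_a}-h(\kappa-t_a)\big)(v_{j_a}+hz_a)\big\|_2=O(h^{3/2}),$$
while $\|v_{j_a}\|_2=(2h)^{-1/2}$. By the spectral theorem and Step 2, $T+V$ has an isolated eigenvalue $\hat\zeta_a$ with
$$\hat\zeta_a=\xi_{j_a}+h(\kappa-t_a)+O(h^2),\qquad\|u_a-v_{j_a}\|_2=O(h^{1/2}),\tag{4.3}$$
where $u_a$ is the $\ell^2$ projection of $v_{j_a}$ onto its eigenspace. Both $\hat\zeta_a$ and $u_a$ are continuous in $(t,Z)$.

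*Step 4: the Gram matrix.* Write
$$\hat\zeta_au_a=Tu_a+Vv_{j_a}+V(u_a-v_{j_a}).$$
By (4.3) and Lemma 2.1(c), $\|Tu_a\|\le C_0h^{1/2}(1+o(1))$. The same lemma shows that $\|v_{j_a}\|$ and $\|g_a\|$ are $O(h^{1/2})$. The last term has norm $O(h^{3/2})$. By (4.2), for large $n$ the eigenvectors $\hat u_a=\hat\zeta_au_a/(Mh^{1/2})$ satisfy
$$\Big\|\hat u_a-\sum_lX_{la}h^{1/2}v_l\Big\|\le\frac{2C_0}M .$$
The sums on the left have Gram matrix $Z$. Fix $M$ so large that this bound forces the Gram matrix $\hat Z$ of the $\hat u_a$ to differ from $Z$ by at most the radius of $\mathcal B$.

For large $n$, (4.3) now shows that the continuous map
$$(t,Z)\mapsto\Big(\big(t_a+(\hat\zeta_a-\zeta_a)/h\big)_a,\ Z_0+Z-\hat Z\Big)$$
sends $[-8,8]^N\times\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $\hat\zeta_a=\zeta_a$ and $\hat Z=Z_0$. ∎

**Theorem 4.1.** *Fix integers $m,s\ge1$. There is a constant $C$ such that, for all sufficiently large $n$, some diagonal $V$ with $0\le V_{ii}\le C/n$ has the following property. The symmetric matrix $\tilde A=I-\frac13(T+V)$ satisfies $\|\tilde A\|_2\le\lambda_1<1$, but AA($m$) for $\tilde A$ in the norm (2.3) has a run with $e_0\ne0$ and*
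$$e_{k+m+2}=\Big(1+\frac1{4m}\Big)e_k\qquad\text{for all }k\ge0 .$$
*The same statement holds if $T$ replaces $T_N$ in (2.3).*

*Proof.* Apply Lemma 4.4 to the eigenvalues of the map $S$ in Lemma 4.2 and the Gram matrix of its eigenvectors. Then $\tilde A$ has an invariant subspace on which it is isometrically similar to $S$, and Lemma 4.1 gives the run. The spectrum of $\tilde A$ lies in $[-1/3-C/n,\lambda_1]$, which gives the norm bound for large $n$. ∎

With the Dirichlet weight and $V=0$, the commutation hypothesis of [2] holds and every run converges. Theorem 4.1 shows that an $O(1/n)$ change in the matrix can destroy this guarantee and cause divergence at a rate independent of $n$. In the differential equation, $V$ corresponds to a nonnegative reaction coefficient of size $O(n)$ that oscillates on the grid scale.

For a vector-valued unknown and odd memory, no perturbation is needed.

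**Theorem 4.2.** *Fix an odd $m$ and $s\ge2$, and let $A$ and $P$ be given by (2.2) and (2.3). There is a $\sigma_0>1$ such that, for all sufficiently large $n$, AA($m$) for $I_{m+1}\otimes A$ with weight $I_{m+1}\otimes P$ has a run with $e_0\ne0$ and $e_{k+m+1}=\sigma e_k$ for all $k\ge0$, where $\sigma\ge\sigma_0$.*

*Proof.* Choose $m+1$ eigenvalues of $A$ of odd index that converge to a point of the set $U$ in Lemma 4.3. For large $n$ they form the spectrum of a map $S$ from that lemma. Its factor $\sigma$ has a limit greater than one. Its unit eigenvectors can be chosen so that their Gram matrix $Z$ has a positive definite limit.

By Lemma 2.1(b), the corresponding unit eigenvectors $u_a$ of $A$ can be signed so that their Gram matrix $H$ tends to $\mathbf 1\mathbf 1^T$. For large $n$, the matrix $(Z_{ab}/H_{ab})$ is therefore positive definite. It is thus the Euclidean Gram matrix of some vectors $g_a\in\mathbb R^{m+1}$. The eigenvectors $g_a\otimes u_a$ of $I_{m+1}\otimes A$ have Gram matrix $Z$, so Lemma 4.1 applies. ∎

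## 5. Conclusion

For a symmetric contraction, AA converges from every initial guess when the weight commutes with the iteration matrix. We have shown that this guarantee does not extend to the $\mathcal H^{-s}$ norm and Poisson problem of [2]. It fails there for AA with memory one, and, for $s\ge2$ and fine grids, for the alternating scheme with any fixed memory. On fine grids it also fails for AA with any fixed memory after a small diagonal perturbation, whichever of the two boundary conditions defines the weight.

These are worst-case results, and they are consistent with the speedups observed in [2]. We have not determined whether AA($m$) with $m\ge2$ can diverge for the single unperturbed equation (2.2). We also do not know whether any of these methods diverges there on a set of initial guesses that is open in all of $\mathbb R^n$.
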